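# THE HEIGHT OF THE SPIKE WHEN f IS UNIMODAL AND THE MODE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* The maximum of a unimodal density is estimated by maximizing the likelihood over both the shape and the mode, with the penalty $n\alpha\sup g$ of Woodroofe and Sun. The density is assumed to be bounded and to satisfy a Hölder type condition on both sides of its peak. For non-random $\alpha\to0$, the estimator is shown to be consistent if and only if $n\alpha\to\infty$. So, the search for the mode requires no additional penalty. If, further, $n\alpha$ grows no faster than a suitable power of $n$, then the error is of exact order $1/(n\alpha)$. When there is no penalty, and the observation at the trial mode is omitted, the spike at the estimated mode is stochastically bounded, although spikes of order $n$ are among the candidates.

*Key words and phrases:* Penalized maximum likelihood, spiking, unknown mode, consistency, concave majorants, resampling.

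## 1. Introduction

Let $f$ be a density which is non-decreasing to the left of an unknown point $m$ and non-increasing to its right, and let $x_1<\cdots<x_n$ be an ordered sample from $f$. The quantity to be estimated is $f_0=f(m)=\sup f<\infty$.

Woodroofe and Sun (1993), hereafter WS, treated a non-increasing density, for which the mode is known. They showed that the maximum likelihood estimator overshoots $f_0$ by a stochastically bounded factor, and that a penalty restores consistency whenever $\alpha\to0$ and $n\alpha\to\infty$. Their criterion makes sense without knowledge of $m$. Write $\|g\|=\sup_xg(x)$, and let $\hat f_n$ maximize
$$\ell_\alpha(g)=\sum_{j=1}^n\log g(x_j)-n\alpha\|g\| \tag{1}$$
over all unimodal densities $g$, where $\alpha=\alpha_n>0$ is non-random. Let $\hat h_n=\|\hat f_n\|$.

There is no maximizer when $\alpha=0$. A substitute, in the spirit of Wegman (1970) and Bickel and Fan (1996), is to maximize $\sum_{j\ne i}\log g(x_j)$ over densities with mode $x_i$ and then over $i$. Let $\tilde h_n$ be the height of the highest step of the resulting density.

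WS expected penalties to help with the spike in the unimodal problem. The question asked here is *how much worse the spike becomes because the likelihood may choose where to put it.* It is assumed throughout that, for some $\beta,c_0>0$ and all small $\eta>0$,
$$\{x:\ 1-2\eta\le f(x)/f_0<1-\eta\}\ \text{ has length at least } c_0\eta^{1/\beta}\text{ on each side of } m. \tag{2}$$
This holds if $f$ is Hölder continuous with exponent $\beta$, and also if $f_0-f(x)\sim c|x-m|^\beta$. Flat peaks are allowed, but a jump at the peak is not. Let $r=\beta/(2\beta+1)$.

The answer is that, in order of magnitude, the spike is no worse. Under (2), it is shown that

* $\tilde h_n=O_p(1)$ (Theorem 2);
* $\hat h_n-f_0$ is of exact order $1/(n\alpha)$, if $n\alpha\to\infty$ and $n\alpha\le n^\rho$ for some $\rho<r$ (Theorem 3);
* when $\alpha\to0$, $\hat h_n$ is consistent if and only if $n\alpha\to\infty$ (Theorem 4).

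The case of a known mode has been developed by Sun and Woodroofe (1996), Kulikov and Lopuhaä (2006), and Balabdaoui et al. (2011). For an unknown mode, Bickel and Fan (1996) and Birgé (1997) showed that little is lost away from the mode and in $L_1$, respectively, and Shoung and Zhang (2001) studied the location of the fitted mode in regression. The closest antecedent is Meyer (2001), who penalized a related unimodal estimator and proved consistency for the density and the mode. The threshold for the penalty, the order of the error in the height, and the size of the unpenalized spike do not seem to have been determined when the mode is unknown.

Section 2 explains the difficulty. The profile likelihood is computed in Section 3 and studied for exponential spacings in Section 4. Section 5 contains the main step, a resampling argument, and the three results are deduced in Section 6.

## 2. Why the Answer is Unexpected

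This section is motivation only. The natural approach would be to bound the spike uniformly over trial modes. Two examples indicate why this cannot succeed.

**Example 1.** The smallest spacing of the sample is $O_p(n^{-2})$. If one of its endpoints is the trial mode, then the unpenalized fit has height of order at least $n$.

**Example 2.** Let $f_0=1$ and $\alpha=\log n/n$, a choice simulated by WS. For small $\varepsilon$, a given run of $s=\lceil4\varepsilon^{-1}\log n\rceil$ spacings near $m$ has total length below $(1-2\varepsilon)s/n$ with probability $n^{-O(\varepsilon)}$. So such a run exists with high probability, as in Erdős and Rényi (1970). For a trial mode in this run, the penalized fit constructed in Lemma 1 rises above $1+\varepsilon$.

Thus it must be shown that the likelihood *declines* the high spikes which it is offered. The heuristic reason is that the log likelihood of a trial mode is a sum of nearly independent contributions from about $\log n$ scales, and neighboring trial modes share the coarse ones. This resembles a branching random walk (Derrida and Spohn (1988)). The winner does moderately well on every scale, rather than extremely well on the finest.

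## 3. Profile Likelihoods

By rescaling, it may be supposed that $f_0=1$. Write $\lambda=n\alpha$; the value $\lambda=0$ refers to $\tilde h_n$. Fix $0<\rho<\rho'<r$, and let $\eta=n^{-\rho'}$. Until Theorem 4, it is assumed that $0\le\lambda\le n^\rho$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $\lambda$.

A maximizer of (1) exists, since the problem reduces to one for the vector $[g(x_1),\dots,g(x_n)]$ with closed constraints and compact upper level sets. Any measurable choice may be used.

**Derivation.** The likelihood is written in terms of excess masses, as in Müller and Sawitzki (1991) and Polonik (1998). For an interval $J$ containing $N(J)$ observations, let $\mathcal E_t(J)=N(J)-tn|J|$. Let $d_j=n(x_j-x_{j-1})$,
$$\sigma_t(a,a')=\sum_{a<j\le a'}(1-td_j),\qquad D_t(i)=\max_{a\le i\le a'}\sigma_t(a,a')\ge0 .$$
Then $D_t(i)+1$ is the maximum of $\mathcal E_t(J)$ over $J\ni x_i$. The smallest maximizing interval, $J_t(i)$ say, shrinks as $t$ increases. Let $\pi_t=[\lambda t-1]^+$ and
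$$L(i)=\int_0^\infty\Big\{[D_t(i)-\pi_t]^+-(n-1)1_{\{t<1\}}\Big\}\frac{dt}t . \tag{3}$$
An index $i$ is called a *leader* if $L(i)\ge\max_jL(j)-1$. For bounded, integrable, unimodal $g\ge0$ which are positive at the observations, let
$$\mathcal L(g)=\sum_j\log g(x_j)-n\int g-\lambda\|g\| .$$

**Lemma 1.** *If $\lambda>0$, then $\max\mathcal L=\max L-1-\log\lambda$; and if $g(x_i)=\max_jg(x_j)$, then*
$$\mathcal L(g)\le L(i)-1-\log\lambda-\int_0^{\|g\|}[\pi_t-D_t(i)]^+\frac{dt}t-\int_{\|g\|}^\infty[D_t(i)-\pi_t]^+\frac{dt}t. \tag{4}$$
*If $\lambda=0$, then $\tilde h_n=\frac n{n-1}\sup\{t:D_t(i)>0\}$ for an $i$ which maximizes $L$.*

**Proof.** By Fubini's Theorem,
$$\mathcal L(g)=\int_0^\infty\Big\{\mathcal E_t(\{g>t\})-\lambda t1_{\{t<\|g\|\}}-n1_{\{t<1\}}\Big\}\frac{dt}t. \tag{5}$$
The interval $\{g>t\}$ contains either $x_i$ or no observation, so $\mathcal E_t(\{g>t\})\le D_t(i)+1$. Now (4) follows from the identities
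$$[D_t+1-\lambda t]^+=[D_t-\pi_t]^++[1-\lambda t]^+,\qquad \int_0^\infty\big\{[1-\lambda t]^+-1_{\{t<1\}}\big\}\frac{dt}t=-1-\log\lambda .$$
The value $L(i)-1-\log\lambda$ is attained by the step function whose level sets are $J_t(i)$ when $D_t(i)+1>\lambda t$, and are empty otherwise.

If $\lambda=0$, the same argument shows that $L(i)$ is the maximum of $\sum_{j\ne i}\log g(x_j)-n\int g$ over functions with mode $x_i$. The maximizer is $(n-1)/n$ times the maximizing density. ∎

Let $F$ denote the distribution with density $f$, and let $e_j=n\{F(x_j)-F(x_{j-1})\}$, so that $e_j\le d_j$. Let $\Omega_n$ be the event that $\min_je_j\ge n^{-2}$ and
$$|N(J)-nF(J)|\le\log n\,\{\sqrt{nF(J)}+\log n\}$$
for all intervals $J$. Then $P(\Omega_n)\to1$, by Bernstein's inequality on a grid. In the rest of this section, $\Omega_n$ is supposed to occur and $n$ to be large. With $\Lambda=\log^2n$, the inequality $\sqrt{\Lambda y}\le\varepsilon y+\Lambda/(4\varepsilon)$ gives
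$$\begin{aligned}\mathcal E_t(J)&\le-\tfrac12(t-p)n|J|+2\Lambda t/(t-p),&&\text{if } f\le p<t\text{ on }J,\\ \mathcal E_t(J)&\ge\tfrac12(p-t)n|J|-2\Lambda p/(p-t),&&\text{if } f\ge p>t\text{ on }J.\end{aligned}\tag{6}$$
In particular, $D_t(i)+1\le4\Lambda$ for $t\ge2$. Also, $D_t(i)=0$ for $t\ge n^2$.

Next, let $x_{i^*}$ be either of the observations adjacent to $m$. For fixed $0<\varepsilon<1$,
$$D_t(i^*)+1=\max_J\mathcal E_t(J)\ge c_\varepsilon n,\qquad\forall\ 0<t\le1-\varepsilon. \tag{7}$$
Indeed, $\mathcal E_t(J)=n\int_J(f-t)+o(n)$ uniformly; and, by (2), an interval which omits $x_{i^*}$ omits one of two fixed intervals on which $f\ge1-\varepsilon/2$.

**Lemma 2.** *If $\lambda>0$, then $\hat g=\hat f_n/(1+\alpha\hat h_n)$ satisfies $\mathcal L(\hat g)\ge\max\mathcal L-1$.*

**Proof.** Among the multiples of a density $g$, $\mathcal L$ is maximized by $g/(1+\alpha\|g\|)$, with value $\ell_0(g)-n-n\log(1+\alpha\|g\|)$. Let $g^*$ be the maximizer constructed in Lemma 1, and let $g=g^*/\int g^*$. Then $\lambda\|g^*\|\le2\lambda+4\Lambda=o(\sqrt n)$, so that $n(\alpha\|g\|)^2\to0$. Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,
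$$\mathcal L(g^*)\le\ell_\alpha(g)-n+o(1)\le\ell_\alpha(\hat f_n)-n+o(1)\le\mathcal L(\hat g)+o(1).\qquad∎$$

An index $i$ is called *central* if $1\le j\le n$ and $f(x_j)\ge1-64\eta$ whenever $|j-i|\le\eta^{-2}$. Observe that $\kappa=n\eta^{2+1/\beta}$ is a positive power of $n$.

**Lemma 3.** *Every leader $i$ is central, and $D_t(i)-\pi_t\ge c\kappa/\eta$ for $t\le1-65\eta$.*

**Proof.** When $\eta$ is replaced by a fixed multiple of $\eta$ in (2), the set there contains at least $c\kappa\eta^{-2}$ observations on each side of $m$. In view of this, (6), and $\lambda\le1/\eta$, it suffices to show that $f(x_i)\ge1-32\eta$.

Suppose that $f(x_i)<1-32\eta$ and, by symmetry, that $x_i<m$. Let $x^*=x_{i^*}$ be the last observation before $m$, so that $f(x^*)\ge1-\eta$. Let $J_t=J_t(i)$, $y_t=\min(\max J_t,x^*)$, and $p=\sup\{t:f(y_t)\ge t\}$, with $\sup\emptyset=0$. Since $f(y_t)$ is non-increasing, $f(y_t)\le p$ for $t>p$ and $f(y_t)\ge p$ for $t<p$.

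If $x^*\in J_t$, then $D_t(i)\le D_t(i^*)$. Otherwise, apply (6) to $J_t$ when $t>p$, and to $(y_t,x^*]$ when $t<p$. In all cases,
$$D_t(i)-D_t(i^*)\le\min\{n,\,4\Lambda/|t-p|\},\qquad t\le2 .$$
Using (7) for $t\le\frac12$ and the bounds following (6) for $t\ge2$, one finds that
$$\int_0^\infty[D_t(i)-D_t(i^*)]^+\,dt/t\le C\log^3n .$$

On the other hand, $D_t(i^*)-D_t(i)\ge c\kappa/\eta$ on an interval of length $\eta$. If $p\le1-8\eta$, this holds for $1-4\eta\le t\le1-3\eta$, by (6) applied to $J_t$ and to $\{f\ge1-2\eta\}$. If $p>1-8\eta$, it holds for $1-10\eta\le t\le1-9\eta$. To see this, remove from $J_t$ the part to the left of $m$ on which $f<1-16\eta$, which has length at least $c\eta^{1/\beta}$; then adjoin $(y_t,x^*]$, and use (6) twice.

Since $\pi_t\le1/\eta$ at these levels, $L(i^*)-L(i)\ge c\kappa-C\log^3n>1$, a contradiction. ∎

## 4. Exponential Spacings

Let $b=\max(1,\lceil\lambda^2\rceil)$, and define
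$$t_u=1+(be^u)^{-1/2},\qquad h_i=\sup\{t:D_t(i)>\pi_t/2\},\qquad G_i(u)=\int_{t_u}^\infty D_t(i)1_{\{t<h_i\}}\frac{dt}t .$$
Thus $G_i(u)$ is non-decreasing in $u$. It measures the likelihood gained within about $be^u$ observations of $x_i$.

Let $\xi_j$, $j\in\mathbf Z$, be independent standard exponential variables, and let $\Gamma_s=\xi_1+\cdots+\xi_s$. A superscript $\xi$ indicates that the $d_j$ are replaced by the $\xi_j$. A change of variables shows that
$$G_i(u)\le G^\xi_i(u+1),\quad\text{if } (1-\varepsilon)t_u\ge t_{u+1}\text{ and } D_t(i)\le D^\xi_{(1-\varepsilon)t}(i)\ \ \forall\ t\ge t_u. \tag{8}$$
The superscript is omitted in the rest of this section. Then $D_t(i)$ is the sum of two independent copies of the process $M_t=\max_{s\ge0}(s-t\Gamma_s)$, $t>1$. Let
$$\psi(\theta)=(1-\theta)^{-1/2}-1,\qquad\psi^*(w)=\sup_{0\le\theta<1}\{\theta w-\psi(\theta)\}.$$

**Lemma 4.** *Let $\theta_1<1$, and let $\vartheta:(1,\infty)\to[0,\theta_1]$ be a step function which has at most four jumps and vanishes near $1$. Then*
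$$\log E\exp\int_1^\infty\vartheta(t)M_t\frac{dt}t=\int_1^2\psi(\vartheta(t))\frac{dt}{t-1}+O(1),$$
*where the bound on the remainder depends only on $\theta_1$.*

**Proof.** The lengths $s$ and increments $T$ of the faces of the greatest convex minorant of $(\Gamma_s)_{s\ge0}$ form a Poisson process with intensity $s^{-1}P\{\Gamma_s\in dT\}$ on $T<s$. See Abramson and Pitman (2011, Theorem 9). Since $M_t$ is the sum of $[s-tT]^+$ over the faces, the left side equals
$$\sum_{s\ge1}\frac{Ee^{Z_s}-1}s,\qquad\text{where } Z_s=\int_1^\infty\vartheta(t)[s-t\Gamma_s]^+\frac{dt}t .$$
Let $Y_s$ be the last integral with $\vartheta\equiv1$. Then $Y_s=s\varphi(\Gamma_s/s)1_{\{\Gamma_s<s\}}$, where $\varphi(y)=y-1-\log y$. So $P\{Y_s>y\}\le e^{-y}$ and $[s-\Gamma_s]^+\le\sqrt{2sY_s}$. The density of $\Gamma_s/s$ is $\{1+O(1/s)\}\sqrt{s/2\pi}\,e^{-s\varphi(y)}/y$, and Laplace's method gives
$$Ee^{\theta Y_s}-1=\tfrac12\psi(\theta)+O(s^{-1/2}),$$
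uniformly in $0\le\theta\le\theta_1$.

Suppose that $\vartheta=\theta$ on the step $(1+\delta_1,1+\delta_2)$. Then
$$|Z_s-\theta Y_s|\le\delta_1\sqrt{2sY_s}+Y_s1\{Y_s\ge s\min(\delta_2,1)^2/8\}.$$
Both $Z_s$ and $\theta Y_s$ are at most $\theta_1Y_s$, and so
$$|Ee^{Z_s}-Ee^{\theta Y_s}|\le C\delta_1\sqrt s+C\exp\{-cs\min(\delta_2,1)^2\}.$$
After division by $s$, these errors have a bounded sum over $\delta_1\le s^{-1/2}<\delta_2$. The lemma follows by adding over the steps. ∎

**Proposition 1.** *If $0\le V\le U$ and $0\le\theta\le\theta'\le\theta_1<1$, then*
$$E\max_{1\le i\le b}\exp\{\theta G_i(U)+(\theta'-\theta)G_i(V)\}\le C\exp\{(U-V)\psi(\theta)+V\psi(\theta')\},$$
*where $C$ depends only on $\theta_1$.*

**Proof.** If $\lambda<2$, then $b\le4$, and Lemma 4 applies directly. So let $\lambda\ge2$ and $k^*=\lceil\log b\rceil$. Put $T_k=t_{-k}$ for $0\le k<k^*$ and $T_{k^*}=\infty$. Say that $i$ has type $k$ if $k$ is the least index for which $h_i\le T_k$.

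If $i$ has type $k\ge1$, then $D_t(i)/t\ge\lambda/4$ on $(t_0,T_{k-1})$, so that
$$\int_{t_0}^{T_k}D_t(i)\,dt/t\ge(e^{(k-1)/2}-1)/8 .$$
Let $\vartheta_k$ equal $\theta$, $\theta'$, and $(1+\theta_1)/2$ on $(t_U,t_V)$, $(t_V,t_0)$, and $(t_0,T_k)$, respectively, and let it vanish elsewhere. For $i$ of any type $k$, the exponent on the left side of the proposition is then at most
$$\int\vartheta_k(t)D_t(i)\,dt/t-ce^{k/2}+C .$$

Split $\{1,\dots,b\}$ into at most $Ce^k$ runs $[a,a']$ with $a'-a\le be^{-k}/25$. These are singletons when $k=k^*$. Within a run, $D_t(i)\le M_t^-+M_t^++2\Xi$. Here $M^\pm$ are the copies of $M$ formed from the spacings on the two sides of the run, and $\Xi$ is the largest absolute partial sum of the $\xi_j-1$ within it. The three terms are independent. The last vanishes for a singleton. Otherwise it contributes at most $0.4\,\Xi/\sqrt{a'-a}$ to the integral, and the exponential of this has bounded mean, by Doob's inequality.

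By Lemma 4, type $k$ therefore contributes at most $C\exp(Ck-ce^{k/2})$ times the asserted bound. These factors are summable. ∎

A matching lower bound is needed. Below, "large $K$" means that $K$ exceeds a constant which is independent of $n$ and $\lambda$. For $K/2\le U\le K$, let
$$\nu=\sqrt K,\qquad R=b\lceil e^{U+\nu}\rceil,\qquad Q=\{1,\dots,R\},\qquad W=\{-R,\dots,2R\}. \tag{9}$$
Let $D^W_t(i)$ be the maximum of $\sigma_t(a,a')$ over $a\le i\le a'$ in $W$. Let $\mathcal N$ be the event that
$$\Big|\sum_{a<j\le a'}(\xi_j-1)\Big|\le\tfrac18K^2\sqrt{\max(a'-a,b)},\qquad\forall\ a<a'\text{ in }W .$$
For large $K$, $P(\mathcal N^c)\le e^{-cK^2}$. This follows by applying the bound $P\{\max_{q\le s}|\Gamma_q-q|>y\sqrt s\}\le Ce^{-y/2}$ to the stretches of $W$ whose endpoints are multiples of $b$. There are at most $e^{3K}$ of them.

**Proposition 2.** *Let $5\le w\le w_1$, where $w_1$ is fixed, and let $K$ be large. With probability at least $\exp\{U-U\psi^*(w)-K^{0.76}\}$, $\mathcal N$ occurs and there is an $i\in Q$ for which*
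$$\int_{t_{U-1}}^{t_0}D_t^W(i)\frac{dt}t\ge wU+K^{0.7}. \tag{10}$$

**Proof.** The method is a second moment calculation on several scales; compare Kistler (2015). Let $q^*=\lfloor U/\nu\rfloor$, $n_q=\lceil be^{q\nu}\rceil$, and $\mu=20\log K$. For $0\le q<q^*$, let $I_q=(t_{(q+1)\nu-\mu},\,t_{q\nu+\mu})$ and
$$Y_q(i)=\int_{I_q}\Big\{\max_{n_q\le s\le n_{q+1}}\sigma_t(i-s,i-n_q)+\max_{n_q\le s\le n_{q+1}}\sigma_t(i+n_q,i+s)\Big\}\frac{dt}t .$$
For fixed $i$, these variables are independent.

Let $\bar Y\ge Y_q(i)$ be obtained by dropping the restriction $s\le n_{q+1}$. The maximal inequality for the martingale $t^se^{-(t-1)\Gamma_s}$ gives $P\{s>t\Gamma_s,\ \exists\,s\ge s_0\}\le e^{-s_0\varphi(1/t)}$. So $P\{\bar Y\ne Y_q(i)\}\le2\exp(-K^{20}/16)$. By Lemma 4,
$$\log Ee^{\theta\bar Y}=\nu\psi(\theta)+O(\log K),$$
uniformly on compact subsets of $0\le\theta<1$.

Let $w'=w+K^{-1/4}$ and $p_q=P\{Y_q(i)\ge w'\nu\}$. Then
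$$\exp\{-\nu\psi^*(w)-C\sqrt{\nu\log K}\}\le p_q\le e^{-\nu}. \tag{11}$$
The upper bound is Markov's inequality with $\theta=\frac12$. For the lower bound, let $\zeta=C_0\sqrt{\log K/\nu}$, and tilt the distribution of $\bar Y$ by the $\theta$ for which $\psi'(\theta)=w'+\zeta$. If $C_0$ is large, then Chernoff's bound shows that $w'\nu\le\bar Y\le(w'+2\zeta)\nu$ with tilted probability at least $\frac12$. Removing the tilt gives (11).

Let $A_i$ be the event that $Y_q(i)\ge w'\nu$ for all $q<q^*$, and let $i$ range over $b,2b,\dots,\lfloor e^{q^*\nu}\rfloor b$. Suppose that $2n_q<|i-i'|\le2n_{q+1}$. The variables $Y_k(i')$ with $k<q$ and $Y_k(i)$ with $k\ne q,q+1$ involve disjoint sets of spacings. So $P(A_i\cap A_{i'})\le e^{C\nu-q\nu}P(A_i)$, by (11). There are at most $Ce^{(q+1)\nu}$ such $i'$, and at most five with $|i-i'|\le2n_0$. Hence $\sum_{i'}P(A_i\cap A_{i'})\le e^{C\nu}P(A_i)$, and Schwarz's inequality yields
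$$P\Big(\bigcup_iA_i\Big)\ge e^{U-C\nu}\prod_qp_q\ge\exp\{U-U\psi^*(w)-CK^{3/4}\sqrt{\log K}\}.$$
In comparison, $P(\mathcal N^c)$ is negligible.

On $\mathcal N$, $\int_{I_q}|\sigma_t(i-n_q,i+n_q)|\,dt\le CK^{-8}$. So, on $A_i\cap\mathcal N$, the left side of (10) is at least $w'(U-\nu)-1\ge wU+K^{0.7}$. ∎

## 5. The Sample Near the Estimated Mode

The actual sample is now considered again. Let $S(a,a')=\sum_{a<j\le a'}(e_j-1)$. An index $i$ is called *$K$-regular* if, for all $1\le a<a'\le n$,
$$|S(a,a')|\le\big[\max\{K,2\log(\Delta/b)\}\big]^2\sqrt{\max(a'-a,b)},\qquad\text{where }\Delta=\max(|a-i|,|a'-i|).$$
It is called *$(K,v)$-good* if it is central and $K$-regular and $G_i(K)\le vK$. The results on heights are consequences of

**Theorem 1.** *Suppose that (2) holds and that $0\le\lambda\le n^\rho$, where $\rho<r$. There are constants $z_0,v_1,c,C$ for which*
$$\limsup_{n\to\infty}P\{\text{some leader is not }(z,v_1)\text{-good}\}\le Ce^{-cz},\qquad\forall\ z\ge z_0 .$$

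A union bound gives goodness when $K$ is of order $\log n$. The proof then halves $K$ repeatedly. At each step, a leader which gains too much on fine scales is compared with a more probable configuration which gains more in total. Only a window around the leader is resampled, and so the distribution of $\max L$ is never needed.

**Resampling.** Let $\varepsilon_0=(\rho'-\rho)/10$. Suppose that $K$ is large, $K\le\varepsilon_0\log n$, and $K-K^{0.9}\le U\le K-2\nu$. Then $be^{10K}\le\eta^{-2}$ for large $n$. Translates of the sets in (9) by multiples of $R$ are called *cells* and their *windows*, and are again denoted by $Q$ and $W$. The $\xi_j$ and $\mathcal N$ are translated with them.

Let $x$ be a sample for which $Q$ contains a central, $K$-regular index $i$. Form $x'$ by replacing the $3R$ values $e_j$ within $W$ by $\tau\xi_j$, where $\tau$ is chosen to preserve their sum. The $F(x_j)$ are uniform order statistics. So $x'$ has the conditional distribution of the sample, given the order statistics whose indices are not interior to $W$. Quantities computed from $x'$ are marked by primes. By regularity and centrality, on $\mathcal N$,
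$$\tau=1+O(K^2/\sqrt R),\qquad d_j'/\xi_j=1+O(K^2/\sqrt R)\quad\text{within }W. \tag{12}$$

**Lemma 5.** *Let $\delta=t_{U+2\nu}-1$. On $\mathcal N$,*

(a) *$D_t'(j)=D_t(j)$ for all $j$ and all $t\le1-\delta$;*

(b) *$|L'(j)-L(j)|\le1$ if the distance from $j$ to $W$ exceeds $Re^{2\nu}$;*

(c) *$L'(j)\ge L(i)-G_i(U+2\nu)-1+\int_{t_U}^\infty[D_t'(j)-\pi_t]^+dt/t$ for $j\in Q$;*

(d) *$G_j'(u)\le G_j^\xi(u+1)$ for $j\in Q$ and $0\le u\le U$.*

**Proof.** Let $[a,a']$ meet $W$, and let $s=\max(a'-a,R)$. In both samples,
$$|S(a,a')|\le C\sqrt s\,\log^2(s/b).$$
For $x'$, this is seen by treating the parts inside and outside $W$ separately. Moreover, $d_j\ge e_j$ everywhere, and $d_j\le e_j/(1-64\eta)$ within $\eta^{-2}$ of $i$. Now $\delta\sqrt{Re^{2\nu}}$ and $(t_U-1)\sqrt R$ are both at least $e^{\nu/2}$, and $\eta\le e^{-4K}\delta$. So, in both samples, for $[a,a']$ meeting $W$,
$$\begin{aligned}\sigma_t(a,a')&>0,&&\text{if } t\le1-\delta\ \text{ and }\ a'-a=\lceil Re^{2\nu}\rceil,\\ \sigma_t(a,a')&<0,&&\text{if } t\ge1+\delta\ \text{ and }\ a'-a\ge Re^{2\nu},\\ \sigma_t(a,a')&<0,&&\text{if } t\ge t_U\ \text{ and }\ a'-a\ge R.\end{aligned}$$

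By the first line, no maximizing interval has an endpoint in $W$ when $t\le1-\delta$, since it could be extended with profit. This proves (a). It also shows that $D_t'(j)=D_t(i)$ for $j\in W$ at these levels.

For $|t-1|\le\delta$, both samples satisfy
$$|\sigma_t(a,a')|\le CK^2\sqrt R,\qquad\forall\ a<a'\text{ in }W. \tag{13}$$
These levels therefore contribute at most $CK^2\delta\sqrt R\le1$ to $|L'(j)-L(j)|$ for any $j$, and to $|L'(j)-L(i)|$ for $j\in W$.

For $t\ge1+\delta$ and $j$ as in (b), the second line shows that the maximizing intervals avoid $W$ in both samples. This proves (b). The same levels contribute at most $G_i(U+2\nu)$ to $L(i)$, which proves (c).

By the third line, the maximizing intervals lie in $W$ when $j\in Q$ and $t\ge t_U$. So (d) follows from (8) and (12). ∎

**Proof of Theorem 1.** *The start.* Let $K_0$ be the number of the form $2^kz$ in $(\frac12\varepsilon_0\log n,\varepsilon_0\log n]$, and let $v_0=10+4/\varepsilon_0$. The whole sample may be represented by $e_j=n\xi_j/\Gamma_{n+1}$, where $n/\Gamma_{n+1}=1+O_p(n^{-1/2})$. With probability approaching one, every index is then $K_0$-regular, by a union bound, and satisfies $G_i(K_0)\le G_i^\xi(K_0+1)$, by (8). Proposition 1, with $\theta=\theta'=\frac12$, gives
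$$P\{\max_{i\le n}G_i^\xi(K_0+1)>v_0K_0\}\le Cne^{-(v_0-1)K_0/2}\to0 .$$
By Lemma 3, all leaders are therefore $(K_0,v_0)$-good with probability approaching one.

*The step.* Let $v_1=e^{60}v_0$. For $2z\le K\le K_0$ and $v_0\le v\le v_1$, put $\gamma=(z/K)^{0.1}$ and $v'=v(1+4\gamma)$. It is shown below that, if $z_0$ is large,
$$P\{\text{some leader is }(K,v)\text{-good but not }(K/2,v')\text{-good}\}\le e^{-c\gamma^2K}. \tag{14}$$
The theorem follows by applying (14) with $K=K_0,K_0/2,\dots,2z$. Indeed, the values of $4\gamma$ add to less than $60$, so that $v$ never exceeds $v_1$; and $\sum_{k\ge1}\exp(-cz2^{0.8k})\le Ce^{-cz}$.

Suppose that $G_i(K)\le vK$. Then one of the values $U=K-2q\nu$, where $q$ is an integer and $1\le q\le K^{0.4}/2$, satisfies
$$G_i(U+2\nu)-G_i(U)\le3vK^{0.6}. \tag{15}$$
Fix one of these values $U$, an integer $0\le y\le vK$, and a cell $Q$. Define two events:

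* $B_Q$ is the event that $Q$ contains a leader $i$ as in (14) for which (15) holds and $y\le G_i(U)<y+1$;
* $A_Q$ is the event that the smallest maximizer of $L$ is within $Re^{2\nu}$ of $W$.

Let $w=\max(5,y/U)$. Then $w\le v(1+2K^{-0.1})\le v'-\gamma$. Put
$$p_*=\exp\{U-U\psi^*(w)-K^{0.76}\}\ge e^{-CK}.$$
Fix a sample $x\in B_Q$, with its leader $i$, and resample.

First, $P\{x'\in A_Q\}\ge p_*$. To see this, suppose that the event of Proposition 2 occurs. By (12), and since $\int_1^{t_0}\pi_t\,dt/t\le1$, the integral in Lemma 5(c) is at least $y+K^{0.7}-1$ for some $j\in Q$. Hence
$$L'(j)\ge L(i)+K^{0.7}-3vK^{0.6}-3>L(i)+2 .$$
By Lemma 5(b), $L'\le L(i)+2$ at all indices farther than $Re^{2\nu}$ from $W$. So $x'\in A_Q$.

Second, $P\{x'\in B_Q\}\le e^{-c\gamma^2K}p_*$. To see this, suppose that $\mathcal N$ occurs and that $x'\in B_Q$, with leader $j$. The definitions of $K$-regularity and $K/2$-regularity differ only when $\Delta<be^{K/2}$, and there the stronger one follows from $\mathcal N$ and (12). So $j$ is $K/2$-regular, and it must be that $G_j'(K/2)>v'K/2$. This forces $y\ge5U$, so that $y=wU$. By Lemma 5(d),
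$$G_j^\xi(U+1)\ge wU\qquad\text{and}\qquad G_j^\xi(K/2+1)>v'K/2. \tag{16}$$
Let $\psi'(\theta)=w$ and $\theta'=\theta+c_1\gamma$, where $c_1$ is a small constant. Apply Proposition 1 to the $R/b$ blocks of length $b$ in $Q$. The probability that (16) holds for some $j\in Q$ is then at most
$$C\exp\Big\{\nu+U-U\psi^*(w)+\tfrac12K\big[\psi(\theta')-\psi(\theta)-c_1\gamma v'\big]\Big\}.$$
The term in square brackets is at most $c_1\gamma(w-v')+Cc_1^2\gamma^2\le-c_1\gamma^2/2$. The second assertion follows, since $K^{0.8}\le\gamma^2K\le K$ and $P(\mathcal N^c)\le e^{-cK^2}$.

The two assertions compare the conditional probabilities of $B_Q$ and $A_Q$ for every value of the conditioning variables which is compatible with $B_Q$. Therefore
$$P(B_Q)\le e^{-c\gamma^2K}P(A_Q).$$
A sample belongs to at most $Ce^{2\nu}$ of the events $A_Q$, and there are at most $K^2$ pairs $(U,y)$. Summing gives (14), with a smaller $c$. ∎

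## 6. Heights, Rates, and Consistency

The unpenalized estimator is considered first.

**Theorem 2.** *If (2) holds, then there are $c,C>0$ for which*
$$\limsup_{n\to\infty}P\{\tilde h_n>z\}\le Cz^{-c},\qquad\forall\ z>0 .$$

**Proof.** Let $\lambda=0$. By Lemma 1, $\tilde h_n=nh_i/(n-1)$ for a leader $i$. The interval which determines $h_i$ contains at least one spacing, so $D_t(i)\ge1-t/h_i$ for $t\le h_i$. Since $t_u\le2$ for $u\ge0$, it follows that $G_i(u)\ge\log(h_i/2)-1$. By Theorem 1, $\limsup_nP\{h_i>2e^{v_1u+1}\}\le Ce^{-cu}$ for all $u\ge z_0$. ∎

**Theorem 3.** *Suppose that (2) holds, that $n\alpha\to\infty$, and that $n\alpha\le n^\rho$ for some $\rho<r$. Then there are $c,C>0$ such that, for all $z>0$,*
$$0<\liminf_{n\to\infty}P\{n\alpha(\hat h_n-f_0)>z\}\le\limsup_{n\to\infty}P\{n\alpha(\hat h_n-f_0)>z\}\le Ce^{-cz}$$
*and $P\{n\alpha(\hat h_n-f_0)<-z\}\to0$. The first inequality remains true if $n\alpha\to\infty$ is replaced by $n\alpha\ge\lambda_0$, for a constant $\lambda_0$ depending on $z$, $f$, and $\rho$.*

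**Proof.** Let $k=\|\hat g\|$, so that $\hat h_n=k/(1-\alpha k)$, and let $i$ maximize $\hat g(x_i)$. On $\Omega_n$, Lemmas 1 and 2 show that $i$ is a leader and that each integral in (4) is at most one when $g=\hat g$.

*The tail bounds.* For $\lambda\ge2$ and $t\ge1$, $\pi_t/2\ge\lambda t/4$. The first integral in (4) and the definition of $G_i$ therefore give
$$\lambda\{k-\max(h_i,1)\}\le4,\qquad\lambda(h_i-t_u)\le4G_i(u),$$
for $u\ge0$. Also $\lambda(t_u-1)\le1$. So $\lambda(k-1)\le4v_1u+5$ if $i$ is $(u,v_1)$-good. The second integral in (4) and Lemma 3 give $k\ge1-66\eta$. Since $\lambda\eta\to0$ and $\lambda\alpha\to0$, both tail bounds follow, using Theorem 1.

*The first inequality.* Define $L_z$ by restricting the integral (3) to $t\le1+z/\lambda$, and let $H$ be the event that $\max L_z<\max L-1$. On $H\cap\Omega_n$, (4) and Lemma 2 imply that $\hat h_n\ge k>1+z/\lambda$. So it suffices to bound $P(H)$ from below.

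Fix $K$ so large that, for large $n$, all leaders are $(K,v_1)$-good with probability at least $\frac12$. Let $U=K-2\nu$. Let $B_Q$ now be the event that the cell $Q$ contains a $(K,v_1)$-good leader $i$, and let $A_Q$ be as before. Fix $x\in B_Q$ and resample.

On $\mathcal N$, (13) with $t=1$ shows that $n|x_j'-x_j|\le CK^2\sqrt R$ for all $j$. The interval $[1-\delta,1+z/\lambda]$ has length at most $(1+2z)/\sqrt b$. So, for large $\lambda$, Lemma 5(a) gives
$$\max L_z'\le L(i)+C_1, \tag{17}$$
where $C_1\ge1$ depends only on $K$ and $z$.

Let $j$ be the first index in $Q$, let $0<\varepsilon<1$, and let $s=\lceil\varepsilon b\rceil$. Let $\mathcal M$ be the event that $\xi_{j+1}+\cdots+\xi_{j+s}\le s-6\sqrt b$. For large $b$, $P(\mathcal M\cap\mathcal N)\ge c_2>0$, where $c_2$ depends only on $K$ and $\varepsilon$. This follows from Donsker's Theorem, with time scaled by $b$. For the event contains a uniform neighborhood of the path which falls linearly by $7$ in time $\varepsilon$, starting at $j$, and is otherwise constant.

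On $\mathcal M\cap\mathcal N$, (12) gives $d'_{j+1}+\cdots+d'_{j+s}\le s-5\sqrt b$. If $b$ is so large that $\sqrt b\le s$, then $D_t'(j)-\pi_t\ge2\sqrt b$ for $1\le t\le1+\sqrt b/s$. By Lemma 5(c),
$$L'(j)\ge L(i)-v_1K-2+b/s .$$
This exceeds $L(i)+C_1+1$ if $\varepsilon$ is small and $\lambda\ge\lambda_0$, for a suitable $\lambda_0$. Then $x'\in A_Q\cap H$, by (17) and Lemma 5(b). Thus $c_2P(B_Q)\le P(A_Q\cap H)$, and summation over $Q$ gives $c_2/2\le Ce^{2\nu}P(H)$. ∎

**Theorem 4.** *Suppose that (2) holds and that $0<\alpha\to0$. Then $\hat h_n\to f_0$ in probability if and only if $n\alpha\to\infty$.*

**Proof.** The height $\hat h_n$ is non-increasing in $\alpha$, as is seen by adding the inequalities which express optimality at two values of $\alpha$.

If $\lambda$ is bounded along a subsequence, compare it with a larger constant $\lambda'\ge\lambda_0$, where $\lambda_0$ corresponds to $z=1$ in Theorem 3. Then $P\{\hat h_n>1+1/\lambda'\}$ stays away from zero along the subsequence.

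If $\lambda\to\infty$, comparison with $\min(\lambda/2,\log n)$ gives $\hat h_n\le1+o_p(1)$, by Theorem 3. For the reverse inequality, suppose that $\Omega_n$ occurs and that $\hat h_n\le1-2\varepsilon$. Let $g$ have level sets $J_t(i^*)$ for $t<1-\varepsilon$, and empty level sets above. Let $\mathcal L_0$ denote $\mathcal L$ without its penalty. By (5) and (7), which hold for any $\lambda$,
$$\mathcal L_0(g)\ge\mathcal L_0(\hat f_n)+cn\qquad\text{and}\qquad\int g\ge c,$$
where $c$ depends on $\varepsilon$. The density $\bar g=g/\int g$ has $\mathcal L_0(\bar g)\ge\mathcal L_0(g)$ and $\|\bar g\|\le1/c$. So $\ell_\alpha(\bar g)-\ell_\alpha(\hat f_n)\ge cn-n\alpha/c>0$ for large $n$, which is impossible. ∎

**Remark 1.** For a known mode and $n\alpha$ proportional to $n^r$, Theorem 4 and Remark 5 of WS give an error of order $1/(n\alpha)$ with an exponential upper tail. Their $p$ is $\beta+1$ here. Theorem 3 comes within an arbitrarily small power of $n$ of this rate, which is $n^{-2/5}$ for a normal density. It does not cover $\rho=r$, and it does not provide a limiting distribution.

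**Remark 2.** The constants obtained above are far from the best possible. In the branching random walk analogy, the winner is described by the tilt which minimizes $\{1+\psi(\theta)\}/\theta$, namely $\theta=2/3$. This suggests that the correct exponent in Theorem 2 is $1/3$, compared with $1$ for a known mode. That is a conjecture, and it is not proved here.
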